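# Robust Local Polynomial Regression under ρ-Mixing without a Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local polynomial M-estimator for a strictly stationary ρ-mixing process, with any bandwidth such that $h_n\to0$ and $nh_n\to\infty$. Assuming standard smoothness conditions, a bound on bivariate probabilities, and a conditional moment of order $2+\gamma$ for the score, we prove a normal approximation that requires no rate for $\rho(k)$. Its covariance agrees with the one for independent data up to a factor $\exp\{(2/\pi+o(1))\tau_n+o(1)\}$, where $\tau_n=\int_{1/h_n}^n\rho(s)\,ds/s$, and the constant $2/\pi$ is best possible. Suppose further that the bias is $O((nh_n)^{-1/2})$, and bound the mixing coefficients by an envelope for which $\limsup\tau_n=\tau<\infty$. Then the possible subsequential limits are exactly the centered normal laws with covariance between $e^{-2\tau/\pi}$ and $e^{2\tau/\pi}$ times the usual one. This holds for every admissible marginal law, kernel and ψ-function. Under a quantitative smoothness condition that allows Huber and quantile regression, a convex loss and polynomial undersmoothing give confidence intervals that are valid without a mixing rate.

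*Key words and phrases:* Asymptotic normality, Hilbert's inequality, local M-estimator, local polynomial regression, maximal correlation, robustness.

## 1. Introduction

Suppose that $(X_i,Y_i)$, $i=1,\dots,n$, are observed from a strictly stationary process, and that a regression function $m$ and its derivatives are to be estimated at a point $x_0$. Given a loss $\zeta$ with derivative $\psi$, a kernel $K$ and a bandwidth $h=h_n$, the local polynomial M-estimator is obtained by minimizing

$$\sum_{i=1}^n\zeta\Big(Y_i-\sum_{k=0}^pa_k(X_i-x_0)^k\Big)K\Big(\frac{X_i-x_0}{h}\Big).\tag{1.1}$$

We measure dependence by the maximal correlation coefficients

$$\rho(k)=\sup|\mathrm{Corr}(f,g)|,$$

where $f$ and $g$ are square integrable functions of the observations up to time $0$ and from time $k$ on, respectively. The process is *ρ-mixing* if $\rho(k)\to0$.

Building on Masry and Fan (1997) and Fan and Jiang (2000), Jiang and Mack (2001, Theorem 3.1) showed that the estimator has the same normal limit as for independent data, under either ρ-mixing or strong mixing. In the ρ-mixing case they require $\sum\rho(k)<\infty$, together with integers $s_n=o(\sqrt{nh})$ such that $\sqrt{n/h}\,\rho(s_n)\to0$. For $h=n^{-1/5}$ this forces $\rho(k)=o(k^{-3/2})$. Later work on local M-estimators, such as Cai and Ould-Saïd (2003) and Kong, Linton and Xia (2010), allows more general losses or gives uniform expansions, under polynomial strong mixing rates.

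Slower rates are known for linear statistics. For kernel density estimators, the weakest ρ-mixing rate we know in the literature is $\sum\rho(2^k)<\infty$ (Bradley (1983), Zhao and Lin (2013)). Bradley and Tran (1999) dispense with a rate, but under the stronger interlaced mixing condition. For partial sums of one fixed sequence with $2+\gamma$ moments and unbounded variance of the sums, Ibragimov (1975) proved a central limit theorem with no rate; see Peligrad (1987), Bradley (1987) and Matsui (2026) for refinements and counterexamples. That theorem does not apply to kernel sums, because the summands change with $n$ and their standardized moments diverge.

In this paper we remove the rate from the ρ-mixing part of the Jiang–Mack theorem and determine how far the covariance can then move. Under the conditions of Section 2, the effect of dependence is governed by

$$\tau_n=\int_{1/h}^n\frac{\rho(s)}{s}\,ds,\qquad \rho(s):=\rho(\lceil s\rceil).\tag{1.2}$$

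The classical doubling argument loses a factor $1\pm\rho$ each time the sample size doubles, which corresponds to the exponent $\tau_n/\log2$. We obtain the exponent $2\tau_n/\pi$. When the bias does not dominate and the exponent stays bounded, every covariance matrix that it permits is attained along a subsequence. In particular, the independent-data formula can fail under ρ-mixing even when the covariates are i.i.d. The strong mixing part of the Jiang–Mack theorem is not treated here.

Section 2 lists the assumptions, and Section 3 contains the main results. Section 4 treats nonsmooth ψ-functions and confidence intervals. Two examples are given in Section 5, and all proofs are in the Appendix.

## 2. Notations and Assumptions

Put $N=nh$, $d=p+1$ and $\varepsilon_i=Y_i-m(X_i)$. Let

$$u_i=(X_i-x_0)/h,\qquad I_i=1\{|u_i|\le1\},\qquad \mathbf x_i=(1,u_i,\dots,u_i^p)^T.$$

The target is $\mathbf a(x_0)=(m(x_0),\dots,m^{(p)}(x_0)/p!)^T$, and $\mathbf H=\mathrm{diag}(1,h,\dots,h^p)$. The local estimation equations are

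$$\sum_{i=1}^n\psi\Big(Y_i-\sum_{k=0}^pa_k(X_i-x_0)^k\Big)K(u_i)\mathbf x_i=0.\tag{2.1}$$

Conditions that involve $x$ are imposed uniformly for $x$ in a neighborhood of $x_0$.

(A1) $K$ is a bounded probability density that vanishes outside $[-1,1]$.

(A2) $m$ has a continuous derivative of order $p+1$ near $x_0$.

(A3) $h\to0$ and $N\to\infty$.

(A4) $E[\psi(\varepsilon)|X=x]=0$.

(A5) The density $f_X$ of $X$ is continuous and positive at $x_0$.

(A6) $\Gamma_2(x)=E[\psi^2(\varepsilon)|X=x]$ is continuous and positive at $x_0$, and $\psi^2(\varepsilon)$ is uniformly integrable under the conditional laws given $X=x$.

(A7) $\psi$ is continuous and has a derivative almost everywhere. The variable $\psi'(\varepsilon)$ is uniformly integrable under the same laws, and $\Gamma_1(x)=E[\psi'(\varepsilon)|X=x]$ is continuous and positive at $x_0$. As $\delta\to0$,
$$E\Big[\sup_{|z|\le\delta}|\psi(\varepsilon+z)-\psi(\varepsilon)-\psi'(\varepsilon)z|\,\Big|\,X=x\Big]=o(\delta).$$

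(B1) $\rho(k)\to0$.

(B2) $E[\{1+\psi^2(\varepsilon_i)\}I_iI_j]\le Ch^2$ for all $i\ne j$ and all large $n$.

(B3) Either $E[|\psi(\varepsilon)|^{2+\gamma}|X=x]$ is bounded for some $\gamma>0$, or $\tau_n=O(1)$.

These conditions follow from those of Jiang and Mack (2001) for ρ-mixing data, once two requirements used in their proof are made explicit. Their score must be centered near $x_0$, not only at $x_0$. Their Lemma 7.1 also uses a bounded conditional second moment of $\psi'(\varepsilon)$, which implies our uniform integrability. Their summability condition, their blocking condition and their continuity condition on the error law are not needed here.

## 3. Asymptotic Properties

For $0\le j,k\le p$, let $\mathbf S=(\int u^{j+k}K)$, $\mathbf S^*=(\int u^{j+k}K^2)$ and $\mathbf c_p=(\int u^{p+1+j}K)$. Define

$$\mathbf A=\Gamma_1(x_0)f_X(x_0)\mathbf S,\qquad \mathbf b_n=\frac{m^{(p+1)}(x_0)h^{p+1}}{(p+1)!}\mathbf S^{-1}\mathbf c_p,\qquad \Sigma=\frac{\Gamma_2(x_0)\,\mathbf S^{-1}\mathbf S^*\mathbf S^{-1}}{\Gamma_1^2(x_0)f_X(x_0)}.$$

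These last two are the bias and covariance for independent data. Also put

$$\mathbf J_n=N^{-1}\sum_{i=1}^n\psi(\varepsilon_i)K(u_i)\mathbf x_i,\qquad \Sigma_n=N\,\mathrm{Var}(\mathbf A^{-1}\mathbf J_n).$$

Matrix inequalities refer to the positive semidefinite order. We let $\hat{\mathbf a}(x_0)$ be a solution of (2.1) that minimizes $|\mathbf H(\mathbf a-\mathbf a(x_0))|$. If $\psi$ is nondecreasing, any solution may be used.

**Theorem 3.1.** *Assume (A1)–(A7) and (B1)–(B3). With probability tending to one (2.1) has a solution, and $\mathbf H(\hat{\mathbf a}(x_0)-\mathbf a(x_0))\to0$ in probability. Moreover,*

$$\sqrt N\{\mathbf H(\hat{\mathbf a}(x_0)-\mathbf a(x_0))-\mathbf b_n+o_p(h^{p+1})\}=\Sigma_n^{1/2}\mathbf w_n+o_p(\|\Sigma_n\|^{1/2}),\qquad \mathbf w_n\xrightarrow{L}\mathcal N(0,\mathbf I),\tag{3.1}$$

*and*

$$e^{-\omega_n}\Sigma\le\Sigma_n\le e^{\omega_n}\Sigma,\qquad \omega_n=\{2/\pi+o(1)\}\tau_n+o(1).\tag{3.2}$$

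*If $\tau_n=O(1)$, the left side of (3.1) multiplied by $\Sigma_n^{-1/2}$ converges in law to $\mathcal N(0,\mathbf I)$. If $\tau_n\to0$, the left side itself converges in law to $\mathcal N(0,\Sigma)$.*

**Remark 3.1.** Since $\tau_n\le\rho(1/h)\log N=o(\log N)$, the eigenvalues of $\Sigma_n$ are always $N^{o(1)}$. If $\sum\rho(2^k)<\infty$, then $\tau_n\to0$ for every bandwidth satisfying (A3). The Jiang–Mack limit then holds without the moment of order $2+\gamma$. When $\tau_n$ is unbounded, (3.1) is an approximation on the scale of the largest eigenvalue of $\Sigma_n$; Theorem 4.1 gives full standardization under a stronger smoothness condition.

To describe all possible limits, fix the law of $(X,Y)$ and a nonincreasing sequence $r(k)\ge0$ tending to zero. Let $\tau_n(r)$ be (1.2) with $r$ in place of $\rho$. Let $\mathcal P(r)$ be the class of strictly stationary processes that have the given marginal law, satisfy (B2), and have $\rho(k)\le r(k)$ for all $k\ge1$.

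**Theorem 3.2.** *Assume (A1)–(A7) and $nh^{2p+3}=O(1)$, and put $\tau=\limsup\tau_n(r)$. Let $\mathcal L$ be the set of subsequential limit laws of*

$$\sqrt N\{\mathbf H(\hat{\mathbf a}(x_0)-\mathbf a(x_0))-\mathbf b_n\}\tag{3.3}$$

*as the process ranges over $\mathcal P(r)$. If $\tau<\infty$, then*

$$\mathcal L=\{\mathcal N(0,\Sigma'):\ e^{-2\tau/\pi}\Sigma\le\Sigma'\le e^{2\tau/\pi}\Sigma\}.$$

*If $\tau=\infty$, then $\mathcal L$ contains $\mathcal N(0,\Sigma')$ for every positive definite $\Sigma'$. Each of these normal laws is attained by a process with i.i.d. covariates.*

**Remark 3.2.** It follows that $2/\pi$ cannot be lowered on either side of (3.2). It also follows that, under the assumptions of Theorem 3.2, (3.3) converges to $\mathcal N(0,\Sigma)$ throughout $\mathcal P(r)$ if and only if $\tau_n(r)\to0$. No choice of ψ-function or kernel changes either conclusion.

## 4. Nonsmooth ψ-functions and Confidence Intervals

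We now replace (A7) by two quantitative conditions, which allow $\psi$ to jump. Here $\zeta(t)=\int_0^t\psi$.

(C1) $\psi$ is the sum of a Lipschitz function and a function of bounded variation on $\mathbb R$. The conditional density of $\varepsilon$ given $X=x$ is bounded, and so is $E[|\psi(\varepsilon)|^{2+\gamma}|X=x]$ for some $\gamma>0$.

(C2) For $z$ near $0$, $G(z,x)=E[\psi(\varepsilon+z)|X=x]$ has a $z$-derivative $G'(z,x)$ that is Lipschitz in $z$. The function $\Gamma_1(x):=G'(0,x)$ is continuous and positive at $x_0$.

For Huber's ψ-function, the Lipschitz requirement in (C2) follows from the bounded density. For quantile regression it holds if the density is Lipschitz near zero.

**Theorem 4.1.** *Assume (A1)–(A6), (B1), (B2), (C1) and (C2). There are nonrandom vectors $\tilde{\mathbf b}_n=\mathbf b_n+o(h^{p+1})$ and nonrandom matrices $\tilde\Sigma_n$ satisfying (3.2) for which the following holds. With probability tending to one (1.1) has a local minimizer $\hat{\mathbf a}(x_0)$, and it can be chosen so that*

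$$\sqrt N\,\tilde\Sigma_n^{-1/2}\{\mathbf H(\hat{\mathbf a}(x_0)-\mathbf a(x_0))-\tilde{\mathbf b}_n\}\xrightarrow{L}\mathcal N(0,\mathbf I).$$

*If $\zeta$ is convex, any minimizer may be used.*

By Theorem 3.2, an estimate of $\Sigma$ need not give correct standard errors. The batch $t$-statistic of Ibragimov and Müller (2010) avoids this difficulty. Fix $q\ge2$ and $0\le k\le p$. Compute the estimator of $a_k(x_0)$ on each of $q$ consecutive stretches of $\lfloor n/q\rfloor$ observations, always with bandwidth $h$. Let $\bar a_k$ and $s_k$ be the sample mean and sample standard deviation of the $q$ estimates.

**Theorem 4.2.** *In addition to the assumptions of Theorem 4.1, let $\zeta$ be convex and let $nh^{2p+3}=O(N^{-c})$ for some $c>0$. Then $\sqrt q\,\{\bar a_k-a_k(x_0)\}/s_k$ converges in law to Student's distribution with $q-1$ degrees of freedom.*

## 5. Illustrations

**Example 1.** Let $r(k)=c/\log(k+1)$ and $h=n^{-\kappa}$, with $1/(2p+3)\le\kappa<1$. Then $\tau=c\log(1/\kappa)$. The limiting variance of any coordinate can therefore be any multiple of the usual one between $\kappa^{2c/\pi}$ and $\kappa^{-2c/\pi}$. For local linear fitting with $\kappa=1/5$ and $c=1$, the upper factor is $5^{2/\pi}\approx2.79$. A nominal 95% interval based on $\Sigma$, with the bias removed exactly, can then have coverage tending to about 76% along a subsequence.

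**Example 2.** Let $r(k)=1/(\log k\,\log\log k)$ for large $k$. Then $\sum r(2^k)=\infty$, so the rate condition of Bradley (1983) fails. Nevertheless $\tau_n(r)\to0$ for $h=n^{-\kappa}$, $0<\kappa<1$, and Theorem 3.1 gives the usual limit.

## 6. Appendix

Constants $C$ do not depend on $n$, and $\|\cdot\|_q$ is the $L^q$ norm. Statements are for large $n$ and remain valid along subsequences. We use the following known facts.

(F1) If the pairs of σ-fields $(\mathcal A_j,\mathcal B_j)$ are independent for different $j$, the maximal correlation of $\bigvee\mathcal A_j$ and $\bigvee\mathcal B_j$ is the supremum of those of the pairs (the Csáki–Fischer theorem; Bradley (2007), Theorem 6.1).

(F2) The maximal correlation $\varrho$ of two jointly Gaussian families is the supremum over linear combinations (Kolmogorov and Rozanov (1960)). Functions $f$ and $g$ of the respective families satisfy $E|fg|\le\|f\|_{1+\varrho}\|g\|_{1+\varrho}$ (Nelson (1973)).

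(F3) Optimal couplings for quadratic cost can be chosen measurably in a parameter. The optimal cost tends to zero under weak convergence together with convergence of second moments (Villani (2009), Corollary 5.22 and Theorem 6.9).

(F4) $\sum_{k=1}^m k^{-1}\sin k\lambda\ge0$ for $0\le\lambda\le\pi$ (the Fejér–Jackson inequality; Zygmund (1959), Chapter II).

The first lemma is the doubling argument of Ibragimov (1975), applied to blocks. Put $\kappa(L)=\int_L^n\rho(s)\,ds/s$ and $L_0=\max\{1,\lfloor1/(hN)\rfloor\}$.

**Lemma 6.1.** *Assume (A3), (B1) and (B2). Let $W_j$ be a fixed centered function of the $j$th block of $L$ consecutive observations. For $m\le n/L$,*

$$\|W_1+\dots+W_m\|_2^2\le Cm\|W_1\|_2^2\,e^{C\kappa(L)}.\tag{6.1}$$

*Also $\kappa(L_0)=o(\log N)$. If $D_i=g_n(X_i,Y_i)$ satisfies $|D_i|\le CI_i$ and $ED_i^2\le Ch\delta$, with $\delta\ge1/N$, then*

$$\mathrm{Var}(D_1+\dots+D_n)\le\delta N^{1+o(1)}.\tag{6.2}$$

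**Proof.** Let $y_j=\|W_1+\dots+W_{2^j}\|_2$ and $g_j=\lceil2^{j/3}\rceil$. Shifting the second half of a sum by $g_j$ places gives

$$y_{j+1}\le\{2+2\rho(g_jL)\}^{1/2}y_j+2g_jy_0.$$

Hence $y_J\le C2^{J/2}y_0\exp\{\frac12\sum_{j<J}\rho(2^{j/3}L)\}$. For $2^J\le n/L$, the sum in the exponent is at most $1+C\kappa(L)$. Binary expansion of $m$ gives (6.1).

Since $n/L_0\le2N^2$, we have $\kappa(L_0)\le\int_1^{2N^2}\rho(s)\,ds/s=o(\log N)$. By (B2), a sum of at most $L_0$ consecutive $D_i$ has second moment at most $CL_0h\{\delta+(L_0-1)h\}\le CL_0h\delta$. Now (6.2) follows from (6.1). ∎

Call $Z_i=g_n(X_i,Y_i)$ a *score array* if

$$EZ_i=0,\qquad |Z_i|\le C\{1+|\psi(\varepsilon_i)|\}I_i,\qquad EZ_i^2/h\to1.$$

Write $T_m=Z_1+\dots+Z_m$. Lemmas 6.2–6.4 concern such an array, under (A3), (A5), (A6), (B1) and (B2).

It is convenient to use continuous time. Let $U$ be an independent uniform variable on $[0,1]$, and put

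$$Z(s)=Z_{\lfloor s+U\rfloor},\qquad V(t)=E\Big\{\int_0^tZ(s)\,ds\Big\}^2.$$

The process $Z(s)$ is stationary. Conditioning on $U$ shows that its integrals over two intervals at distance $g\ge1$ have correlation at most $\rho(\lfloor g\rfloor)$ in absolute value. By (B2),

$$\big|V(t)^{1/2}-\|T_{\lfloor t\rfloor}\|_2\big|\le Ch^{1/2},\qquad ET_m^2=mh\{1+o(1)+O(mh)\}.\tag{6.3}$$

**Lemma 6.2.** *We have $V(1/h)\to1$. For each fixed $y_0\ge1$, $V(ty)/V(t)-y\to0$ uniformly in $t\ge1/h$ and $0\le y\le y_0$.*

**Proof.** Let $g=h^{-1/2}$, so that $V(g)\to0$. The identity

$$\int_0^{s+t}=\int_0^s+\int_{s+g}^{s+t+g}+\int_s^{s+g}-\int_{s+t}^{s+t+g}$$

shows that, uniformly in $s,t\ge0$,

$$|V(s+t)-V(s)-V(t)|\le o(1)\{1+V(s)+V(t)\}.\tag{6.4}$$

For $t\ge1/h$ put $M=\sup_{s\le t}V(s)$. By (6.3), $M$ is bounded away from zero. Let $F(y)=V(ty)/M$ and $e(y)=F(y)-yF(1)$. Since $F(y)\le\lceil y\rceil^2$, (6.4) gives

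$$|e(x+y)-e(x)-e(y)|\le\eta,\qquad x,y\le y_0,$$

where $\eta\to0$ uniformly in $t$.

Let $D=\sup_{[0,1]}|e|$. For $y\le1/2$, comparison with $e(2y)$ gives $|e(y)|\le(D+\eta)/2$. For $1/2\le y\le1$, the equality $e(1)=0$ gives $|e(y)|\le|e(1-y)|+\eta$. Thus $D\le3\eta$, and $|e|\le(y_0+3)\eta$ on $[0,y_0]$. As $\sup_{[0,1]}F=1$, we get $F(1)\to1$, and the second assertion follows.

For fixed $\delta>0$ we now have $V(\delta/h)/V(1/h)\to\delta$, while $V(\delta/h)=\delta+O(\delta^2)+o(1)$ by (6.3). Letting $\delta\to0$ proves the first assertion. ∎

The next lemma is the source of the constant $2/\pi$. Its test function is the usual near-extremal function for Hilbert's inequality (Hardy, Littlewood and Pólya (1952), Chapter IX).

**Lemma 6.3.** *Uniformly in $t\ge1/h$,*

$$\Big|\log\frac{V(t)}{th}\Big|\le\Big\{\frac2\pi+o(1)\Big\}\int_{1/h}^t\frac{\rho(s)}s\,ds+o(1).$$

**Proof.** Fix $a>1$. Let $\phi(s)=s^{-1/2}1_{[1,a]}(s)$ and $\chi=\phi*\phi$. The function $\chi$ is Lipschitz and is supported in $[2,2a]$. Put

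$$Q=\int\frac{\chi(y)}y\,dy=\int_0^{\log a}\!\!\int_0^{\log a}\frac{dx\,dx'}{2\cosh\{(x-x')/2\}}.$$

Since $\int_{\mathbb R}dx/\{2\cosh(x/2)\}=\pi$, we have $Q/\log a\to\pi$ as $a\to\infty$.

With $c(u)=EZ(0)Z(u)$, define

$$w(x)=\frac1Q\int_{|x|}^\infty\frac{\chi(y)}y\,dy,\qquad v(t)=\int_{\mathbb R}c(u)w(u/t)\,du,\qquad F_\pm=t^{-1/2}\int\phi(s/t)Z(\pm s)\,ds.$$

Differentiation gives the exact identity

$$tv'(t)=\frac2Q\int_0^\infty c(u)\chi(u/t)\,du=\frac2Q\,E(F_+F_-).\tag{6.5}$$

The two integrals $F_\pm$ are over intervals at distance $2t$. Hence $|E(F_+F_-)|\le\rho(t)EF_+^2$.

We next compare $EF_+^2$ with $v(t)$. We have $V(t)=\int(t-|u|)_+c(u)\,du$ and $w(x)=\int_0^\infty(y-|x|)_+w''(y)\,dy$. These formulas and integration by parts give

$$v(t)=\frac1t\int_0^\infty V(ty)w''(y)\,dy,\qquad EF_+^2=-\frac1{2t}\iint V(t|s-s'|)\,d\phi(s)\,d\phi(s').$$

Both $w''(y)\,dy$ and $d\phi$ are finite signed measures with compact support. If $V(s)$ is replaced by $s$, the two expressions equal $w(0)=1$ and $\int\phi^2=\log a$. Lemma 6.2 therefore gives, uniformly in $t\ge1/h$,

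$$v(t)=\{1+o(1)\}V(t)/t,\qquad EF_+^2=\{\log a+o(1)\}V(t)/t.$$

Substitution in (6.5) yields

$$|tv'(t)/v(t)|\le\{2Q^{-1}\log a+o(1)\}\rho(t).$$

Integrate from $1/h$, where $v(1/h)\sim h$, and then let $a\to\infty$ slowly. ∎

**Lemma 6.4.** *If (B3) also holds, then $T_n/\|T_n\|_2\xrightarrow{L}\mathcal N(0,1)$.*

**Proof.** *Truncation.* Let

$$\Lambda=\sup_xE[\{1+\psi^2(\varepsilon)\}1\{|\psi(\varepsilon)|>N^{1/4}\}\,|\,X=x].$$

We can choose $\delta\in[1/N,1]$ so that, with $L=\max\{1,\lfloor\delta/h\rfloor\}$,

$$(\delta+\Lambda)e^{C\kappa(L)}\to0\quad\text{for every }C.\tag{6.6}$$

Under the first alternative of (B3), take $\delta=1/N$; then $\Lambda=O(N^{-\gamma/4})$ and $\kappa(L)=o(\log N)$. Under the second, let $\delta\to0$ so slowly that $\rho(L)\log(2/\delta)\to0$; then $\kappa(L)=\tau_n+o(1)$. In both cases $n/L\le2N^2$ and $\kappa(L)\ge\tau_n$.

Divide time into blocks of length $L$. Retain a block sum of the $Z_i$ if exactly one index in the block has $I_i=1$ and that index has $|\psi(\varepsilon_i)|\le N^{1/4}$. Otherwise replace the sum by zero. Let $W_j'$ be the result after centering, and let $W_j''$ be the original block sum minus $W_j'$.

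If two or more $I_i$ in a block equal one, its squared sum is at most $2\sum_{i\ne j}Z_i^2I_j$. Hence (B2) gives

$$\|W_1''\|_2^2\le CLh(\delta+\Lambda),\qquad \|W_1'\|_4^4\le CN^{1/2}Lh.$$

Put $g=\lceil h^{-1/2}\rceil$. Choose $t=2^JL$ so that $k=\lfloor n/(t+g)\rfloor\to\infty$ slowly enough that

$$k\le\log N,\qquad k\rho(g)\to0,\qquad k\|T_g\|_2\to0.$$

By Lemma 6.3, $V(t)\ge C^{-1}th\,e^{-\tau_n}$ and $V(t)=N^{1+o(1)}$. From (6.1) and (6.6), uniformly in $j\le J$,

$$\|W_1''+\dots+W_{2^j}''\|_2^2=o(1)2^{j-J}V(t).\tag{6.7}$$

*Fourth moments.* Let $y_j$ and $z_j$ be the $L^4$ and $L^2$ norms of $W_1'+\dots+W_{2^j}'$. Lemma 6.2 gives $V(2s)\ge2^{2/3}V(s)$ for $s\ge1/h$, and (6.3) gives $ET_s^2\le Csh$ for integers $s\le1/h$. Together with (6.7), these imply

$$z_j\le C2^{-(J-j)/3}V(t)^{1/2}.$$

Consider two such sums $R$ and $R'$ separated by $g_0$ blocks. Then $ER^2R'^2\le z_j^4+\rho(g_0)y_j^4$, and $E|R^3R'|\le y_j^2(ER^2R'^2)^{1/2}$. For a sufficiently large fixed $g_0$ it follows that

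$$E(R+R')^4\le\{2+14\rho(g_0)^{1/2}\}y_j^4+8y_j^2z_j^2+6z_j^4\le2^{1.04}y_j^4+Cz_j^4.$$

Thus $y_{j+1}\le2^{0.26}y_j+Cz_j+2g_0y_0$, and iteration gives $y_J\le C2^{0.26J}y_0+CV(t)^{1/2}$. Moreover

$$2^{1.04J}y_0^4\le C(2N^2)^{0.04}N^{1/2}th\le CN^{1.58}=o(V(t)^2).$$

So $T_t/V(t)^{1/2}$ is the sum of a variable bounded in $L^4$ and a variable tending to zero in $L^2$. Consequently $k$ independent copies of it satisfy Lindeberg's condition.

*Blocking.* Split $T_n$ into $k$ sums of length $t$, gaps of length $g$, and a remainder of length less than $t+g$. The gaps have total $L^2$ norm $o(1)$. The remainder has norm $O(V(t)^{1/2})$ by Lemma 6.2. The long sums have total variance $kV(t)\{1+o(1)\}$, and the characteristic function of their total differs from the product of the individual ones by $O(k\rho(g))$. The assertion follows. ∎

For the estimator, write $\theta=\mathbf H(\mathbf a-\mathbf a(x_0))$, $R_i=m(X_i)-\sum_ka_k(x_0)(X_i-x_0)^k$, and

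$$\Psi_n(\theta)=N^{-1}\sum_{i=1}^n\psi(\varepsilon_i+R_i-\mathbf x_i^T\theta)K(u_i)\mathbf x_i.$$

Uniformly on $\{I_i=1\}$, we have $R_i=h^{p+1}\{m^{(p+1)}(x_0)u_i^{p+1}/(p+1)!+o(1)\}$.

**Lemma 6.5.** *Assume (A1)–(A7), (B1) and (B2). Suppose $h^{p+1}\le\delta_n\to0$ and $\mathbf J_n=O_p(\delta_n)$. Then (2.1) has a solution with probability tending to one, and*

$$\mathbf H(\hat{\mathbf a}(x_0)-\mathbf a(x_0))=\mathbf b_n+\mathbf A^{-1}\mathbf J_n+o_p(\delta_n).$$

**Proof.** Truncating $\psi'$ at a fixed level and applying (6.2) with $\delta=1$ shows that, for bounded $g$,

$$N^{-1}\sum\psi'(\varepsilon_i)g(u_i)I_i\xrightarrow{P}\Gamma_1(x_0)f_X(x_0)\int_{-1}^1g.$$

Let $\theta^*=\mathbf b_n+\mathbf A^{-1}\mathbf J_n$. By (A7) and Markov's inequality, for each fixed $M$,

$$\sup_{|\theta|\le M\delta_n}|\Psi_n(\theta)-\mathbf A(\theta^*-\theta)|=o_p(\delta_n).\tag{6.8}$$

Fix $\eta>0$. With probability tending to one, $(\theta-\theta^*)^T\Psi_n(\theta)<0$ on the sphere $|\theta-\theta^*|=\eta\delta_n$. As $-N\Psi_n$ is the gradient of (1.1), the minimum over the enclosed ball is interior and is a root. The root nearest zero is therefore $O_p(\delta_n)$, and (6.8) gives its expansion. If $\psi$ is nondecreasing, the roots form a convex set that misses the sphere, so all of them lie inside it. ∎

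The next two lemmas construct the extremal processes. Let $r$ be as in Section 3, and suppose $0\le\tau'<\infty$ and $\liminf\tau_n(r)\ge\tau'$. Choose $B=B_n\to\infty$ with $B^6\le N$ and $r(1/h)\log B\to0$. Define $l_0$ by $B^4/h\le2^{l_0}<2B^4/h$, and put

$$r_0=r(2^{l_0+3}),\qquad \eta=B^{-1/8}+r(1/h)^{1/2}.$$

Spectral densities are normalized so that standard white noise has density one. The bound on correlation by a phase used below is due to Helson and Szegő (1960).

**Lemma 6.6.** *Let $|\vartheta|\le1$. For each large $n$ there is a centered stationary Gaussian sequence $\xi_i$, with spectral density $f$ and mixing coefficients $\rho_\xi$, such that*

*(a) $\rho_\xi(1)\le(1-\eta/2)r_0$, and $\rho_\xi(2^{m+1})\le r(2^{m+3})$ for all $m\ge l_0$;*

*(b) $C^{-1}\le f\le C$, and $|f(\lambda)-1|\le Cr_0(2^{l_0}|\lambda|)^{-1/4}$ for $0<|\lambda|\le\pi$;*

*(c) $n^{-1}\mathrm{Var}(\xi_1+\dots+\xi_n)\to e^{2\vartheta\tau'/\pi}$.*

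**Proof.** Let $E_T(z)=\sum_{k=1}^T(1-k/T)z^k/k$ and $D_l=E_{2^{l+1}}-E_{2^l}$. The polynomial $D_l$ has degree less than $2^{l+1}$. Its coefficients of $z,z^2,\dots$ are nonnegative and nonincreasing, start at $2^{-l-1}$, and sum to $\log2+O(2^{-l})$, which is at most one. At $z=e^{i\lambda}$, summation by parts and $|\sin x|\le|x|$ give

$$|D_l|\le\min\{1,C/(2^l|\lambda|)\},\qquad |\mathrm{Im}\,D_l|\le2^{l+1}|\lambda|.$$

Hence $\sum_l|\mathrm{Im}\,D_l|\le C$.

The function $\mathrm{Im}\,E_T$ is a Fejér mean of $\sum k^{-1}\sin k\lambda$, whose sum is bounded by $\pi/2$. By (F4), it lies in $[0,\pi/2]$ for $0\le\lambda\le\pi$. Therefore every sum of consecutive $\mathrm{Im}\,D_l$ has absolute value at most $\pi/2$.

Removing $O(\log B)$ octaves from the ends of $[1/h,n]$ changes $\tau_n(r)$ by $o(1)$. We can thus choose $l_1$ with $2^{l_1}\le n/B$ and $(\log2)\sum_{l=l_0}^{l_1}r(2^{l+3})\to\tau'$. Set

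$$\alpha_l=\frac{\vartheta(1-\eta)}\pi r(2^{l+3}),\qquad \Phi_m=\prod_{l=m}^{l_1}(1+\alpha_lD_l),$$

with empty products equal to one. Let $\xi$ be the moving average of standard white noise with transfer function $\Phi_{l_0}$, so that $f=|\Phi_{l_0}|^2$.

Since $\sum|\alpha_l|\le C$ and $\max|\alpha_l|\to0$, the bound on $|D_l|$ gives (b). The coefficients of $\Phi_{l_0}$ have bounded absolute sum, and its degree is $o(n)$. The variance in (c) is therefore $f(0)+o(1)$, and $f(0)\to e^{2\vartheta\tau'/\pi}$.

For (a), use $\arg(1+\alpha_lD_l)=\alpha_l\,\mathrm{Im}\,D_l\,\{1+O(|\alpha_l|)\}$. The $\alpha_l$ have one sign and nonincreasing modulus, so summation by parts gives

$$2|\arg\Phi_m|\le\pi|\alpha_m|+C\alpha_m^2\le(1-\eta/2)r(2^{m+3}).\tag{6.9}$$

If $g$ is a polynomial with $g(0)=0$, then $\int g\Phi_m^2\,d\lambda=0$. Hence

$$\Big|\int g|\Phi_m|^2\,d\lambda\Big|\le\sup|\overline{\Phi}_m/\Phi_m-1|\int|g||\Phi_m|^2\,d\lambda.$$

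By the Cauchy–Schwarz inequality and (F2), the Gaussian sequence with transfer function $\Phi_m$ has first mixing coefficient at most the right side of (6.9). Finally, $\xi$ is obtained from that sequence by a filter of degree less than $2^{m+1}$, and equals it when $m=l_0$. This proves (a). ∎

Let $F(\cdot|x)$ denote the prescribed conditional law of $Y$ given $X=x$.

**Lemma 6.7.** *Assume (A1)–(A7). Let $e^{-2\tau'/\pi}\Sigma\le\Sigma'\le e^{2\tau'/\pi}\Sigma$, and let $E_n$ be Borel sets with $P(X\in E_n)=o(h)$. For each large $n$ there is a strictly stationary process with the following properties.*

*(a) The covariates are i.i.d. with the law of $X$ given $X\notin E_n$. Given all covariates, $Y_i$ has law $F(\cdot|X_i)$.*

*(b) $\rho(k)\le r(k)$ for all $k\ge1$.*

*(c) Computed from the $n$th process, $\sqrt N\mathbf A^{-1}\mathbf J_n\xrightarrow{L}\mathcal N(0,\Sigma')$.*

**Proof.** Choose $\mathbf M$ with $\mathbf M\Sigma\mathbf M^T=\mathbf I$ and $\mathbf M\Sigma'\mathbf M^T=\mathrm{diag}(e^{2\vartheta_\nu\tau'/\pi})$, where $|\vartheta_\nu|\le1$. Let $\xi_i\in\mathbb R^d$ have independent coordinate sequences, given by Lemma 6.6 with $\vartheta=\vartheta_\nu$. By (F1), part (a) of that lemma holds for the vector sequence. Write

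$$\mathbf Z_i=h^{-1/2}\mathbf M\mathbf A^{-1}\psi(\varepsilon_i)K(u_i)\mathbf x_i.$$

*Construction.* Independently of $\xi$ and of each other, take i.i.d. covariates as in (a), i.i.d. uniform variables $U_i$, and i.i.d. Bernoulli marks with success probability $h/B^2$. End a block at each marked time. Let $\mathcal E$ be generated by the covariates and marks. Call a block $\beta$ *active* if $B/h\le|\beta|\le B^3/h$.

Let $\mathbf G_\beta$ be $\sum_{i\in\beta}\xi_i$, with each coordinate divided by its standard deviation. Given $\mathcal E$, it is standard normal.

In an inactive block, generate $Y_i$ from $F(\cdot|X_i)$ using $U_i$. In an active block, given its covariates, couple a standard normal vector $\mathbf G$ with responses having the product law $\bigotimes F(\cdot|X_i)$, so as to minimize

$$E\Big||\beta|^{-1/2}\sum_{i\in\beta}\mathbf Z_i-\mathbf G\Big|^2.\tag{6.10}$$

By (F3) this can be done measurably. Using the block's first $U_i$, draw its responses from their conditional law given $\mathbf G=\mathbf G_\beta$.

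The resulting process is stationary. Given $\mathcal E$, the responses within any one block have the product law. This proves (a).

*Long lags.* Each observation depends only on inputs within distance $B^3/h+1$. Hence (F1) gives $\rho(k)\le\rho_\xi(k-2^{l_0})$ for $k>2^{l_0}$. If $2^{m+2}\le k<2^{m+3}$ with $m\ge l_0$, Lemma 6.6(a) yields $\rho(k)\le r(2^{m+3})\le r(k)$. To finish (b), it suffices to show $\rho(1)\le r_0$.

*Short lags.* Let $\beta$ be an active block. For one coordinate of $\xi$, let $c$ be the multiple correlation of $\sum_{i\in\beta}\xi_i$ with all terms outside $\beta$. Put $e_\beta(\lambda)=\sum_{j\in\beta}e^{ij\lambda}$, and let $\mu$ be the probability measure $|e_\beta|^2d\lambda/(2\pi|\beta|)$ on $[-\pi,\pi]$.

For a trigonometric polynomial $g$ with frequencies outside $\beta$, we have $\int(e_\beta-g)\bar e_\beta\,d\lambda=2\pi|\beta|$. The Cauchy–Schwarz inequality with weights $f$ and $1/f$ then gives $1-c^2\ge(\int f\,d\mu\int f^{-1}d\mu)^{-1}$. By Lemma 6.6(b),

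$$c^2\le\Big(\int\frac{f+f^{-1}}2\,d\mu\Big)^2-1\le C\int(f-1)^2d\mu\le Cr_0^2\Big(\frac{|\beta|}{2^{l_0}}\Big)^{1/2}\le Cr_0^2B^{-1/2}.\tag{6.11}$$

Put $\bar c=r_0B^{-1/4}$. Let $P$ be the joint law of the covariates, the marks, the $U_i$ and the $\mathbf G_\beta$. Let $P'$ be their law after the following change: if the block containing time $1$ is active, its $\mathbf G_\beta$ is replaced by an independent standard normal vector. Until the end of this step, norms are taken under $P'$.

Given $\mathcal E$, the ratio $\Delta=dP/dP'$ is a product of $d$ ratios of a bivariate normal density to the product of its marginals. Each compares one coordinate of $\mathbf G_\beta$ with its standardized regression on the other blocks. By (6.11), the correlations are $O(\bar c)$. Thus $|\log\Delta|\le C\bar c(1+\chi^2)$, where $\chi^2$ is chi-square with $2d$ degrees of freedom under $P'$. Consequently

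$$\|\Delta-1\|_{16}\le C\bar c,\qquad \|\Delta^{-1}\|_{16}\le2.\tag{6.12}$$

Under $P'$, the observations have the same law as if the block containing time $1$ were always declared inactive. In that version, the past (times $i\le0$) is a function of the inputs with $i\le0$, and the future is a function of the inputs with $i\ge1$. By (F1), their maximal correlation under $P'$ is at most $\rho_\xi(1)\le1/2$. Apply (F2) conditionally on the non-Gaussian inputs, which are independent on the two sides. This gives

$$\|g_-g_+\|_{4/3}\le\|g_-\|_2\|g_+\|_2\tag{6.13}$$

for all functions $g_-$ of the past and $g_+$ of the future.

Now let $f_-$ and $f_+$ be functions of the past and future with mean zero and variance one under $P$. Let $\Delta_-$ and $\Delta_+$ be the $P'$-conditional expectations of $\Delta$ given the past and the future. They satisfy (6.12) by Jensen's inequality. Put $g_\pm=f_\pm\Delta_\pm^{1/2}$. Then $\|g_\pm\|_2=1$, and

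$$|E_{P'}g_\pm|=|E_{P'}g_\pm(1-\Delta_\pm^{1/2})|\le C\bar c.$$

Hölder's inequality and (6.12) give $\|\Delta(\Delta_-\Delta_+)^{-1/2}-1\|_4\le C\bar c$. Hence, by (6.13),

$$|E_Pf_-f_+|\le|E_{P'}g_-g_+|+C\bar c\le\rho_\xi(1)+C\bar c\le(1-\eta/2+CB^{-1/4})r_0\le r_0.$$

This proves (b).

*The limit.* Put $\mathbf e_\beta=\sum_{i\in\beta}(\mathbf Z_i-\xi_i)$. It is centered given $\mathcal E$, and $E|\mathbf e_\beta|^2\le C|\beta|$ given the marks.

For an active block, the conditional covariance of $|\beta|^{-1/2}\sum_\beta\mathbf Z_i$ given the covariates is an average of i.i.d. matrices. Its mean tends to $\mathbf I$, and its entries have variance $O(1/B)$. The conditional Lindeberg sum has expectation tending to zero by (A6). By (F3), the minimum in (6.10) tends to zero in probability. It also tends to zero in mean, being bounded by $2d$ plus twice the trace of that covariance. Further, $\int f\,d\mu\to1$ by (6.11). Thus $E|\mathbf e_\beta|^2=o(|\beta|)$, uniformly over active lengths.

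For any finite $\mathcal E$-measurable collection of blocks, we claim that

$$E\Big(\Big|\sum\mathbf e_\beta\Big|^2\,\Big|\,\mathcal E\Big)\le C\sum E(|\mathbf e_\beta|^2\,|\,\mathcal E).\tag{6.14}$$

The parts $\mathbf e_\beta-E(\mathbf e_\beta|\mathcal E,\mathbf G_\beta)$ are conditionally orthogonal. Expand the remaining parts in normalized Hermite polynomials of $\mathbf G_\beta$. Terms with different multi-indices are orthogonal. For a fixed nonzero multi-index, the covariance matrix across blocks is an entrywise product of the correlation matrices of the coordinates of $(\mathbf G_\beta)$. Each of these has operator norm at most $\sup f/\inf f\le C$. Entrywise multiplication by a correlation matrix does not increase the operator norm, by the Schur product theorem. This proves (6.14).

A given time lies in an inactive block with probability $O(1/B)$. The two incomplete blocks at the ends of $[1,n]$ contribute second moment $O(B^2/h)=o(n)$. Hence $n^{-1/2}\sum_{i=1}^n(\mathbf Z_i-\xi_i)\to0$ in $L^2$. Since $n^{-1/2}\sum\mathbf Z_i=\sqrt N\mathbf M\mathbf A^{-1}\mathbf J_n$, Lemma 6.6(c) proves (c). ∎

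**Proof of Theorem 3.1.** For any vectors $\lambda_n$ with $\lambda_n^T\Sigma\lambda_n=1$, the variables

$$Z_i=\lambda_n^T\mathbf A^{-1}\psi(\varepsilon_i)K(u_i)\mathbf x_i$$

form a score array, and $ET_n^2=N\lambda_n^T\Sigma_n\lambda_n$. By (6.3) and Lemma 6.3,

$$|\log\lambda_n^T\Sigma_n\lambda_n|\le\{2/\pi+o(1)\}\tau_n+o(1).$$

Since the sequence $\lambda_n$ is arbitrary, (3.2) follows.

Let $\mathbf w_n=\sqrt N\Sigma_n^{-1/2}\mathbf A^{-1}\mathbf J_n$. For a fixed vector $e\neq0$, apply Lemma 6.4 with $\lambda_n$ proportional to $\Sigma_n^{-1/2}e$. The Cramér–Wold device gives $\mathbf w_n\xrightarrow{L}\mathcal N(0,\mathbf I)$.

Finally apply Lemma 6.5 with $\delta_n=h^{p+1}+(\|\Sigma_n\|/N)^{1/2}$, which tends to zero by Remark 3.1. This gives consistency and (3.1). The last two assertions follow from (3.1) and (3.2). ∎

**Proof of Theorem 3.2.** If $\tau<\infty$, every process in $\mathcal P(r)$ satisfies (B3). Also $\sqrt Nh^{p+1}=O(1)$. Theorem 3.1 then shows that every limit has the stated form.

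For the converse we superpose independent processes acting on widely separated scales, a device familiar from counterexamples such as those of Bradley (1987). Given $\Sigma'$, choose a finite $\tau'\le\tau$ with $e^{-2\tau'/\pi}\Sigma\le\Sigma'\le e^{2\tau'/\pi}\Sigma$.

Take a subsequence $n_j$ along which $\tau_{n_j}(r)\to\tau$. Put $\mathcal I_0=\mathbb R$, $\mathcal I_j=[x_0-h_{n_j},x_0+h_{n_j}]$ and $p_j=P(X\in\mathcal I_j)$. By thinning the subsequence, we may assume that the intervals decrease, $p_1<1$, and $n_jp_{j+1}\le2^{-j}$.

For $j\ge0$, let $(X_i^{(j)},Y_i^{(j)})$ be independent processes. The $j$th is supplied by Lemma 6.7 at $n=n_j$, with $E_{n_j}=\mathcal I_{j+1}$. For $j=0$, and for the finitely many $j$ to which the lemma does not yet apply, use an i.i.d. process satisfying its part (a) with this excluded set. Define

$$j(i)=\max\{j:X_i^{(j)}\in\mathcal I_j\},\qquad (X_i,Y_i)=(X_i^{(j(i))},Y_i^{(j(i))}).$$

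The maximum is finite almost surely, and

$$P(j(i)\le j)=\prod_{l>j}\frac{1-p_l}{1-p_{l+1}}=1-p_{j+1}.$$

For a Borel set $E\subset\mathcal I_j\setminus\mathcal I_{j+1}$, it follows that $P(X_i\in E)=P(X_i^{(j)}\in E)(1-p_{j+1})=P(X\in E)$. So the $X_i$ are i.i.d. with the prescribed law. Given all covariates, $Y_i$ has law $F(\cdot|X_i)$. This gives the prescribed marginal law and (B2). By (F1), $\rho(k)\le r(k)$ for all $k$.

With probability at least $1-2^{-j}$, we have $j(i)\le j$ for all $1\le i\le n_j$. On this event, the observations with covariate in $\mathcal I_j$ are exactly those of the $j$th process. Hence $\sqrt N\mathbf A^{-1}\mathbf J_n\xrightarrow{L}\mathcal N(0,\Sigma')$ along $n_j$. Lemma 6.5, with $\delta_n=h^{p+1}+N^{-1/2}$, completes the proof. ∎

**Proof of Theorem 4.1.** Let $\mu_n(\theta)=E\Psi_n(\theta)$. By (C2), its derivative is Lipschitz near zero, uniformly in $n$, and tends to $-\mathbf A$ as $n\to\infty$ and $\theta\to0$. Also $\mu_n(0)=\mathbf A\mathbf b_n+o(h^{p+1})$. The map $\theta\mapsto\theta+\mathbf A^{-1}\mu_n(\theta)$ is therefore a contraction of a small fixed ball. Its fixed point satisfies $\tilde{\mathbf b}_n=\mathbf b_n+o(h^{p+1})$ and $\mu_n(\tilde{\mathbf b}_n)=0$. Put

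$$\mathbf A_n=-\mu_n'(\tilde{\mathbf b}_n),\qquad t^*=\mathbf A_n^{-1}\Psi_n(\tilde{\mathbf b}_n),\qquad \tilde\Sigma_n=N\,\mathrm{Var}(t^*),\qquad z_i=R_i-\mathbf x_i^T\tilde{\mathbf b}_n.$$

By (C1), there is a nondecreasing $\bar\psi$ whose increments dominate the absolute increments of $\psi$ and are bounded over intervals of length one. It satisfies

$$E[\bar\psi(\varepsilon+z')-\bar\psi(\varepsilon+z)\,|\,X=x]\le C(z'-z),\qquad z\le z'.$$

Thus $\lambda_n^T\mathbf A_n^{-1}\psi(\varepsilon_i+z_i)K(u_i)\mathbf x_i$ is a score array whenever $\lambda_n^T\Sigma\lambda_n=1$. As in the proof of Theorem 3.1, $\tilde\Sigma_n$ satisfies (3.2) and $\sqrt N\tilde\Sigma_n^{-1/2}t^*\xrightarrow{L}\mathcal N(0,\mathbf I)$.

Let $e=1/(4d+8)$, $\delta_1=N^{-1/2+e}$ and $\delta_2=N^{-1/2-e}$. Cover $\{|t|\le\delta_1\}$ by $O(N^{2ed})$ balls of radius $\delta_2$ centered in that set. For a center $t$, define

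$$D_i=\{\psi(\varepsilon_i+z_i-\mathbf x_i^Tt)-\psi(\varepsilon_i+z_i)\}K(u_i)\mathbf x_i,$$

$$D_i'=\{\bar\psi(\varepsilon_i+z_i-\mathbf x_i^Tt+d\delta_2)-\bar\psi(\varepsilon_i+z_i-\mathbf x_i^Tt-d\delta_2)\}I_i.$$

The oscillation of $D_i$ over the ball is at most $CD_i'$, and $ED_i'\le Ch\delta_2$. Both variables are bounded by $CI_i$ and have second moments at most $Ch\delta_1$.

By (6.2), the maximum over the centers of their centered sums, divided by $N$, has second moment at most $N^{2ed-1+o(1)}\delta_1=o(\delta_2^2)$. Moreover $\mu_n(\tilde{\mathbf b}_n+t)=-\mathbf A_nt+O(\delta_1^2)$, and $\delta_1^2\le\delta_2$. Hence

$$\sup_{|t|\le\delta_1}|\Psi_n(\tilde{\mathbf b}_n+t)-\mathbf A_n(t^*-t)|=O_p(\delta_2).\tag{6.15}$$

We have $t^*=o_p(\delta_1)$. Let $\hat t$ minimize (1.1), as a function of $t=\theta-\tilde{\mathbf b}_n$, over $|t|\le\delta_1$. Integrating (6.15) along the segment from $t^*$ to $\hat t$ gives

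$$0\ge\tfrac12(\hat t-t^*)^T\mathbf A_n(\hat t-t^*)-|\hat t-t^*|\,O_p(\delta_2).$$

Thus

$$\hat t=t^*+O_p(N^{-1/2-e}).\tag{6.16}$$

This bound is uniform over the minimizers in the ball, so all of them are interior with probability tending to one. For convex $\zeta$ they are then all the global minimizers. Since $\|\tilde\Sigma_n^{-1}\|=N^{o(1)}$, the remainder in (6.16) is negligible after standardization. ∎

**Proof of Theorem 4.2.** Apply (6.16) to each stretch. The $k$th coordinates of the linear terms are sums of one score array over adjacent stretches, multiplied by a common constant. Their common standard deviation is $N^{-1/2+o(1)}$. This dominates both the remainder in (6.16) and the bias, which is $O(h^{p+1})=O(N^{-1/2-c/2})$.

By Lemma 6.4, each standardized sum is asymptotically standard normal. Deleting $\lceil h^{-1/2}\rceil$ terms from each has a negligible effect by (6.3), and makes them asymptotically independent by (B1). The $t$-statistic is scale invariant, so the continuous mapping theorem gives the result. ∎
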